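# Loss Bounds for Optimistic Leaders via the Mahler Measure: Applications in Explosive Time Series and Unstable Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Logarithmic regret bounds for predicting an unknown linear system typically assume that neither the system nor the benchmark filter has a mode outside the unit disc. This paper determines the cost of dropping both assumptions. Let a scalar sequence satisfy the ARMA equation $Py=Qe$ from zero initial conditions, where the noise $e_t\in[-1,1]$ is adversarial and the unknown polynomials $P,Q$ have arbitrary roots. Given the horizon $T$ and bounds on the degrees and coefficients, a deterministic algorithm using polynomially many real operations has total squared error at most
$$M(P)^2M(Q)^2\sum_t e_t^2+O(\log^5T).$$
Here $M$ is the Mahler measure, and the hidden constant is polynomial in the given bounds. The leading factor cannot be lowered on any neighborhood of any pair $(P,Q)$. We also treat sequences in $[-1,1]$ with one bounded input. Against order-$d$ filters with spectral radius at most $\rho\ge1$ and weights in a sufficiently large ball, the minimax regret is $(1-\rho^{-2d})T+O(\log^5T)$. The upper bounds come from new inequalities for online regression with hints, which allow the features to grow exponentially.

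## 1. Introduction

The setting of this paper is *online regression with hints*. In round $t=1,\dots,T$, the environment shows a feature vector $x_t\in\mathbb R^n$ and a hint $m_t\in\mathbb R$. The player predicts $\hat y_t$ and then sees the label $y_t$. Its total loss is $\hat L_T=\sum_t(y_t-\hat y_t)^2$.

We compare the player with predictors that have memory. Given $w\in\mathbb R^n$ and a real polynomial $Q(z)=1+Q_1z+\dots+Q_dz^d$, the predictor $(w,Q)$ outputs
$$w^\top x_t+\sum_{i=1}^dQ_ie_{t-i},$$
where $e_s$ is its own error in round $s$. Its loss is $L_T(w,Q)=\sum_te_t^2$. The case $Q=1$ is ordinary linear regression. When $x_t$ lists recent inputs and labels, the class contains every time-invariant linear filter with $d$ states started at zero, including steady-state Kalman filters.

Putta and Agrawal [16] analyze linear regression through Optimistic Follow The Leader (OFTL). Their bound is logarithmic in the growth of the features, and they recall the question of Gaillard et al. [8] of whether this dependence can be removed. Chen et al. [5] showed that it cannot when $n\ge2$. For exponentially growing features, the logarithm is linear in $T$, and the quantity of interest becomes the best possible slope. The standard source of such features is an unstable linear system.

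Instability enters in two ways. The *signal* may explode, so that the features and labels are exponentially large. The *benchmark* may be unstable, so that its output depends on exponentially fine digits of its parameters. We show that each effect multiplies the loss by a squared Mahler measure, and that the two costs compound exactly.

### 1.1. Our Contributions

Our main result concerns scalar ARMA sequences with bounded noise, zero initial conditions, and known bounds on the order and coefficients. One efficient algorithm has loss at most $M(P)^2M(Q)^2$ times the noise energy, plus a polylogarithmic term (Theorem 7). No condition is placed on the roots. No algorithm achieves a smaller factor, even if it is told an arbitrarily small neighborhood of the system (Theorem 8 and Corollary 9).

The upper bound follows from an inequality for regression on features that approximately obey an unknown linear recurrence (Theorem 4). Its proof converts an explosive signal into a bounded signal with an unstable benchmark. The upper bound extends to vector outputs (Corollary 10). For bounded sequences, we find the minimax regret against unstable filters with bounded weights, up to an additive polylogarithmic term (Theorem 11).

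### 1.2. Notation

Sequences are zero for $t\le0$, and $\|v\|^2=\sum_{t=1}^T|v_t|^2$. A power series $g=\sum_sg_sz^s$ acts on sequences by $(gv)_t=\sum_sg_sv_{t-s}$, and $\|g\|_1=\sum_s|g_s|$. These actions commute. The errors of the predictor $(w,Q)$ satisfy $Qe=y-w^\top x$.

Let $\mathcal P_d(\Lambda)$ be the set of real polynomials of degree at most $d$ with $P(0)=1$ and $\|P\|_1\le\Lambda$. If $P=\prod_{i=1}^d(1-\lambda_iz)$, we call the $\lambda_i$ its *modes*. Its *Mahler measure* is
$$M(P)=\prod_{i=1}^d\max(1,|\lambda_i|).$$
Thus $M(PQ)=M(P)M(Q)$. For a square matrix, $M$ is the same product over its eigenvalues.

Throughout, $n,d,\Lambda\ge1$, and the horizon $T\ge2$ is known. Running times count operations on real numbers.

## 2. Self-Checking Optimistic Leaders

We begin with bounded features and hints of known accuracy.

**Assumption 1** *For all $t$, $|y_t-m_t|\le1$.*

The algorithm runs many copies of OFTL, each of which tries to predict the player's *residual* $r_t=y_t-\hat y_t$. The player picks a prediction to which their combination proposes no useful correction.

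Given $B\ge2$, set
$$\kappa=d\log(dT)+\log(nB),\qquad k=\lceil C_0\kappa\rceil,\qquad \ell_*=\lceil\log_2(dT)\rceil,$$
where $C_0$ is a large absolute constant. For each level $\ell=0,\dots,\ell_*$, let $N_\ell=4dk^22^\ell$ and define the sliding Fourier filters
$$\phi_{\ell,j}(z)=\frac1{N_\ell}\sum_{s=0}^{N_\ell-1}\exp(-2\pi\mathrm i\,js/N_\ell)\,z^s,\qquad j\in\mathbb Z/N_\ell\mathbb Z.$$
A *band* $b$ consists of a level $\ell$ and $\min(N_\ell,8dk^2)$ cyclically consecutive values of $j$.

Let $\psi_t=(x_t,\hat y_t,r_{t-1},\dots,r_{t-d})$. The vector $\zeta^b_t$ lists the real and imaginary parts of $(\phi_{\ell,j}\psi)_t$ for all $j$ in the band. It depends on the current prediction, and we write $\zeta_t^b(c)$ for its value when $\hat y_t=c$.

**Algorithm 1: Self-Checking Optimistic Leaders**

For $t=1$ to $T$:

1. Receive $x_t$ and $m_t$.
2. For a candidate $c$ and a band $b$, define the optimistic leader
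$$\vartheta_t^b(c)=\arg\min_\vartheta\ 2^{-k}\|\vartheta\|^2+(\vartheta^\top\zeta_t^b(c))^2+\sum_{s<t}(\vartheta^\top\zeta_s^b-r_s)^2.$$
Let $\alpha_t^b(c)$ be $\vartheta_t^b(c)^\top\zeta_t^b(c)$ clipped to $[-2,2]$.
3. Let $\alpha_t(c)$ be the average of the $\alpha_t^b(c)$ with weights proportional to $\exp\big(-\frac1{32}\sum_{s<t}(\alpha_s^b(\hat y_s)-r_s)^2\big)$.
4. If $\alpha_t(m_t+1)\ge0$, predict $m_t+1$. Otherwise, if $\alpha_t(m_t-1)\le0$, predict $m_t-1$. Otherwise, run $6k$ bisection steps for a zero of $\alpha_t$ on $[m_t-1,m_t+1]$ and predict a point of the final interval.
5. Receive $y_t$.

### 2.1. New Loss Inequality

**Theorem 2** *Suppose Assumption 1 holds and $\|x_t\|,|m_t|\le B$ for all $t$. For every $\|w\|\le B$ and every real $Q$ of degree at most $d$ with $Q(0)=1$, Algorithm 1 satisfies*
$$\hat L_T\le M(Q)^2L_T(w,Q)+O\big((n+d)\,d^3\kappa^3\log^2(dT)\big).$$
*It uses $T\cdot\mathrm{poly}(n,d,\kappa)$ operations per round.*

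The modes of $Q$ may be complex or repeated, and may lie on or outside the unit circle. The proof is in Appendix C.

## 3. Follow The Deflated Leader

We now remove the bounds on the features, hints and labels, and ask only for a recurrence.

**Assumption 3** *There is an unknown $U\in\mathcal P_d(\Lambda)$ with $\|(Ux)_t\|\le\Lambda$ for all $t$.*

Such features can grow exponentially, in which case Theorem 2 is vacuous. We therefore first run a leader with a very large regularizer, $\Gamma=\Lambda^4T^{4d+4}$. It moves only in directions where the features have exploded. Subtracting its prediction leaves a bounded problem.

**Algorithm 2: Follow The Deflated Leader**

Start Algorithm 1 with dimension $d+n(d+1)$, order $2d$ and bound $B=\Gamma^2$. For $t=1$ to $T$:

1. Receive $x_t$ and $m_t$. Compute $V_t=\Gamma I+\sum_{s<t}x_sx_s^\top$ and $w_t=V_t^{-1}\sum_{s<t}y_sx_s$.
2. Give Algorithm 1 the hint $m_t'=m_t-w_t^\top x_t$ and the features
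$$x_t'=\Big(\big(y_{t-i}-w_t^\top x_{t-i}\big)_{i=1}^d,\ \big(\Gamma V_t^{-1}x_{t-i}\big)_{i=0}^d\Big).$$
3. Obtain its prediction $\hat y_t'$ and predict $\hat y_t=w_t^\top x_t+\hat y_t'$.
4. Receive $y_t$ and give Algorithm 1 the label $y_t'=y_t-w_t^\top x_t$.

### 3.1. New Loss Inequality

**Theorem 4** *Suppose Assumptions 1 and 3 hold. For every $\|w\|\le\Lambda$ and every $Q\in\mathcal P_d(\Lambda)$, Algorithm 2 satisfies*
$$\hat L_T\le M(U)^2M(Q)^2L_T(w,Q)+O\big(nd^7\log^5(nd\Lambda T)\big).$$
*It uses $T\cdot\mathrm{poly}(n,d,\log(\Lambda T))$ operations per round.*

Step 2 re-evaluates the past $d$ rounds with the *current* leader. This lets the analysis apply $U$ across those rounds and cancel the explosive part of the features. The price is that the benchmark's polynomial $Q$ becomes $UQ$. The proof is in Appendix D.

## 4. Application: Explosive Time Series

Here the player sees an input $u_t\in\mathbb R^p$, where $p=0$ is allowed, and predicts a scalar $y_t$. It receives no hints.

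**Assumption 5** *There are unknown $P,Q\in\mathcal P_d(\Lambda)$, unknown vectors $R_0,\dots,R_d$ with $\sum_i\|R_i\|\le\Lambda$, and a noise sequence $e$ such that, for all $t$,*
$$(Py)_t=\sum_{i=0}^dR_i^\top u_{t-i}+(Qe)_t,\qquad\|u_t\|\le1,\qquad|e_t|\le1.$$

A player who knows the system exactly has loss $L=\sum_te_t^2$. Table 1 lists what can be achieved relative to such a benchmark. Appendix A discusses the earlier results.

**Table 1:** Earlier bounds and those proved here ($\star$). Dependence on dimensions and norms is suppressed.

| Source | Signal modes | Benchmark modes | Noise | Loss |
|---|---|---|---|---|
| [9, 20] | modulus $\le1$ | modulus $\le1-\gamma$ | stochastic | $L+O_\gamma(\mathrm{polylog}\,T)$ |
| [18] | modulus $\le1$ | real, modulus $\le1$ | stochastic | $L+\mathrm{polylog}\,T$ |
| [15] | modulus $\le1$, real or known | modulus $\le1-\gamma$ | adversarial | $L+O_\gamma(\log^2T)$ |
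| Theorem 7 $\star$ | any | any | adversarial | $M(PQ)^2L+O(\log^5T)$ |
| Lower bound, Theorem 8 $\star$ | generic | generic | Gaussian | $M(PQ)^2\,\mathbb EL-O(\log T)$ |

### 4.1. New Hint and Loss Bounds

A leader fitted to the last $d$ rounds supplies the missing hint.

**Lemma 6** *Fix $\sigma>0$. In round $t$, let $\hat P$ minimize*
$$\sigma^2\sum_{i=0}^d\hat P_i^2+\sum_{i=1}^d(\hat Py)_{t-i}^2$$
*over real polynomials of degree at most $d$ with $\hat P(0)=1$. Set $m_t=-\sum_{i=1}^d\hat P_iy_{t-i}$. If some $P\in\mathcal P_d(\Lambda)$ and $\beta\ge1$ satisfy $|(Py)_s|\le\beta\sigma$ for all $s$, then*
$$|y_t-m_t|\le\beta^2\sigma(\Lambda^2+d).$$

Use these hints with $\sigma=2\Lambda$, and let $H=2\Lambda(\Lambda^2+d)$. Take $x_t=(y_{t-1},\dots,y_{t-d},u_t,\dots,u_{t-d})$. Run Algorithm 2 with parameter $2\Lambda$ on $x_t/H$, $m_t/H$ and $y_t/H$, and multiply its predictions by $H$.

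**Theorem 7** *For every representation of the data satisfying Assumption 5, this algorithm has*
$$\hat L_T\le M(P)^2M(Q)^2\sum_{t=1}^Te_t^2+O\big(H^2(p+1)d^8\log^5((p+1)d\Lambda T)\big).$$

The lower bound needs no inputs. The *entropy power* of a density with differential entropy $\mathsf h$ is $\mathcal N=\exp(2\mathsf h-1)/(2\pi)$. It equals $1$ for the standard Gaussian.

**Theorem 8** *Fix real polynomials $P,Q$ with $P(0)=Q(0)=1$, such that the modes of $PQ$ of modulus greater than $1$ are simple. For all large $T$, there is a finite set $\mathcal S_T$ of pairs $(P',Q')$, with the same degrees and constant terms as $(P,Q)$ and coefficients within $O(T^{-4})$ of theirs, for which the following holds.*

*Let the $e_t$ be i.i.d., with density at most $1$, second moment at most $1$ and entropy power $\mathcal N$. For every player, possibly randomized, some pair in $\mathcal S_T$ generates data $P'y=Q'e$ with*
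$$\mathbb E\hat L_T\ge\mathcal N\,M(P)^2M(Q)^2\,\big(T-O(\log T)\big).$$
*The hidden constants depend only on $(P,Q)$.*

**Corollary 9**

*(a) Fix any real $P,Q$ with $P(0)=Q(0)=1$, any neighborhood of this pair, and any $c<M(PQ)^2$. There is $\eta>0$ such that, for all large $T$ and every player, some system in the neighborhood and some noise sequence in $[-1,1]$ give $\mathbb E\hat L_T\ge c\sum_te_t^2+\eta T$.*

*(b) For $(P,Q)$ as in Theorem 8 and standard Gaussian noise, the minimax expected loss over $\mathcal S_T$ lies between $M(PQ)^2T-O(\log T)$ and $M(PQ)^2T+O(\log^6T)$.*

In part (b), the Kalman filter that knows the system has expected loss $T$. The minimax regret against it therefore has slope $M(PQ)^2-1$. In particular, sublinear regret is possible exactly when neither $P$ nor $Q$ has a mode outside the unit disc.

The upper bound also covers state-space models with several outputs.

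**Corollary 10** *Let $s_{t+1}=As_t+Gu_t+\omega_t$ and $y_t=Cs_t+v_t\in\mathbb R^q$, where $s_1,u_t,\omega_t,v_t$ have norm at most $1$. Consider any filter $s'_{t+1}=A's_t'+G'u_t+K'y_t$ with $s_1'=0$. Suppose both states have dimension at most $d$ and all matrices have norm at most $\Lambda$. A polynomial-time algorithm that knows only $d,p,q,\Lambda,T$ satisfies*
$$\sum_t\|y_t-\hat y_t\|^2\le M(A)^2M(A')^2\sum_t\|y_t-C's_t'\|^2+O_{d,p,q,\Lambda}(\log^5T).$$

## 5. Application: Unstable Filters on Bounded Sequences

Now let $y_t,u_t\in[-1,1]$ be arbitrary, with no model for how they arise. Keep $x_t=(y_{t-1},\dots,y_{t-d},u_t,\dots,u_{t-d})$. For $\mu\ge1$ and $B\ge2d+1$, let $\mathcal F_\mu$ be the set of predictors $(w,Q)$ with $\|w\|\le B$, $\deg Q\le d$ and $M(Q)\le\mu$.

### 5.1. New Regret Bound

**Theorem 11** *The minimax regret $\mathcal R_T^*$ against $\mathcal F_\mu$ satisfies*
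$$(1-\mu^{-2})T\le\mathcal R_T^*\le(1-\mu^{-2})T+O\big(d^7\log^5(dBT)\big).$$
*Algorithm 1 with $m_t=0$ attains the upper bound for all $\mu$ simultaneously. For $\rho\ge1$, the same bounds hold with $\mu=\rho^d$ if the constraint $M(Q)\le\mu$ is replaced by the constraint that all modes have modulus at most $\rho$.*

## 6. Conclusions

For scalar ARMA sequences with bounded noise and known size bounds, the best ratio between an online player's loss and the noise energy is $M(P)^2M(Q)^2$. One efficient algorithm attains it for all such systems, up to an additive polylogarithmic term. The lower bound explains the factor. A mode of modulus $|\lambda|>1$ reveals $\log|\lambda|$ nats about the real-valued parameters in every round, and the player pays for this information in prediction error.

We have not optimized the powers of $d$, $\Lambda$ and $\log T$ in the additive terms, and we have not analyzed finite-precision arithmetic. For vector outputs we prove only an upper bound. The best factor there should also depend on how the unstable modes are shared among the outputs.

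## References

[1] O. Anava, E. Hazan, S. Mannor, and O. Shamir. Online learning for time series prediction. *COLT*, 2013.

[2] K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43(3), 2001.

[3] P. J. Brockwell and R. A. Davis. *Time Series: Theory and Methods*. Springer, 1991.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

[6] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2006.

[7] W. A. Fuller and D. P. Hasza. Predictors for the first-order autoregressive process. *Journal of Econometrics*, 13, 1980.

[8] P. Gaillard, S. Gerchinovitz, M. Huard, and G. Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. *ALT*, 2019.

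[9] U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang. No-regret prediction in marginally stable systems. *COLT*, 2020.

[10] G. C. Goodwin and K. S. Sin. *Adaptive Filtering, Prediction and Control*. Prentice-Hall, 1984.

[11] E. Hazan, H. Lee, K. Singh, C. Zhang, and Y. Zhang. Spectral filtering for general linear dynamical systems. *NeurIPS*, 2018.

[12] M. Kozdoba, J. Marecek, T. Tchrakian, and S. Mannor. On-line learning of linear dynamical systems: Exponential forgetting in Kalman filters. *AAAI*, 2019.

[13] A. Marsden and E. Hazan. The power of second order methods for sequence preconditioning. arXiv:2605.08390, 2026.

[14] G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 43(2), 2004.

[15] C.-F. Pai and Y. Zheng. Online nonstochastic prediction: Logarithmic regret via predictive online least squares. arXiv:2605.04364, 2026.

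[16] S. R. Putta and S. Agrawal. Regret bounds for optimistic follow the leader: Applications in portfolio selection and linear regression.

[17] Y. Ran-Milo, A. Assos, and E. Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050, 2026.

[18] P. Rashidinejad, J. Jiao, and S. Russell. SLIP: Learning to predict in unknown dynamical systems with long-term memory. *NeurIPS*, 2020.

[19] S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Transactions on Automatic Control*, 49(7), 2004.

[20] A. Tsiamis and G. Pappas. Online learning of the Kalman filter with logarithmic regret. arXiv:2002.05141, 2020.

[21] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69(2), 2001.

[22] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

## Appendix A. Prior Work

### A.1. Online Regression

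The leaders in Algorithm 1 are Vovk–Azoury–Warmuth forecasters [2, 21], viewed as optimistic leaders as in [16]. The uniform bounds of [8, 16] scale with $\max_ty_t^2$. Pai and Zheng [15] give a bound that scales with the error of a hint instead, multiplied by a logarithm of the feature energy. None of these regression bounds covers benchmarks with $Q\neq1$. Under Assumption 3, the logarithm can be linear in $T$.

### A.2. Linear Systems

Long autoregressions compete with filters that forget at a fixed rate [1, 12]. Polylogarithmic regret against the Kalman filter is known for non-explosive systems with stochastic noise, if the filter has a stability margin [9, 20] or real modes [18]. Spectral filtering and preconditioning [11, 13] address marginally stable systems. Ran-Milo et al. [17] handle a few exceptional modes by an autoregressive correction, with the aim of using few parameters.

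The closest adversarial result is [15]. It assumes spectral radius at most one and a strongly stable benchmark. It builds hints from knowledge of the system or from fixed differencing filters, and leaves open the model-free case with complex marginal modes. Lemma 6 supplies bounded-error hints for every spectrum.

### A.3. Explosive and Non-invertible Models

Each of our two factors has a classical precursor. In an explosive first-order autoregression with coefficient $\lambda$, the least-squares predictor has asymptotic error $\lambda^2$ times the noise variance [7]. For a known stationary process with a non-invertible moving average part, the best linear predictor has error $M(Q)^2$ times the noise variance, by Kolmogorov's formula [3]. The quantity $\log M(A)$ is also the critical data rate for stabilization [14, 19]. Our results concern unknown systems of arbitrary order with both kinds of instability. The upper bound holds for individual sequences at a finite horizon, and the lower bound holds for all players.

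### A.4. Techniques

Choosing a prediction as the zero of a continuous test is defensive forecasting [22]. Regressing on one's own past residuals is pseudo-linear regression, whose classical analysis needs a positive-real condition on $Q$ [10]. We avoid that condition with a dyadic decomposition in the style of Littlewood–Paley theory. Moving a filter across a frozen estimate, as in Lemma 6 and Theorem 4, resembles the swapping arguments of adaptive control. Root reflection [3] and the entropy inequalities in Appendix E [6] are standard.

## Appendix B. Auxiliary Results

**Lemma 12** ([2, 21]) *Let $\zeta_t\in\mathbb R^D$ satisfy $\|\zeta_t\|\le Z$, and let $|r_t|\le2$. For $\gamma>0$, let $\vartheta_t$ minimize $\gamma\|\vartheta\|^2+(\vartheta^\top\zeta_t)^2+\sum_{s<t}(\vartheta^\top\zeta_s-r_s)^2$. Then for every $\vartheta$,*
$$\sum_t(r_t-\vartheta_t^\top\zeta_t)^2\le\sum_t(r_t-\vartheta^\top\zeta_t)^2+\gamma\|\vartheta\|^2+4D\log(1+TZ^2/\gamma).$$

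**Lemma 13** ([4, Section 3.3]) *Suppose the labels and the predictions of $S$ experts lie in $[-2,2]$. Their exponentially weighted average with learning rate $1/32$ has square-loss regret at most $32\log S$.*

**Lemma 14** *If $g$ is analytic on a neighborhood of the closed unit disc, then $\|gv\|\le\max_{|z|=1}|g(z)|\cdot\|v\|\le\|g\|_1\|v\|$.*

**Proof** Extend $v$ by zeros after time $T$, apply Parseval's identity, and discard the outputs after time $T$. ∎

**Lemma 15** *Let $Q=\prod_{i=1}^d(1-\lambda_iz)$ be real, and let $0\le\delta<1$. Put $\mu_i=(1-\delta)\lambda_i$ if $|\lambda_i|\le1$, and $\mu_i=(1-\delta)/\bar\lambda_i$ otherwise. Then $Q^{\delta}=\prod_i(1-\mu_iz)$ is real, its modes have modulus at most $1-\delta$, and every sequence $e$ satisfies*
$$\|(Q/Q^\delta)e\|\le M(Q)(1-\delta/2)^{-d}\|e\|.$$

**Proof** The $\mu_i$ are closed under conjugation. On the unit circle, $|1-\lambda z|=|\lambda|\,|1-z/\bar\lambda|$ for $\lambda\ne0$. When $\delta=0$, the factors with $|\lambda_i|\le1$ cancel, so $Q/Q^0$ is analytic on the closed disc and has modulus $M(Q)$ on the circle. When $\delta>0$, the map $z\mapsto(1-z)/(1-(1-\delta)z)$ sends the unit disc onto the disc with diameter $[0,2/(2-\delta)]$. Hence $|Q^0/Q^\delta|\le(1-\delta/2)^{-d}$ there. Apply Lemma 14. ∎

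## Appendix C. Proof of Theorem 2

Define
$$\delta=2^{-\ell_*},\qquad \tau_\ell=\frac k{N_\ell}=\frac{2^{-\ell}}{4dk},\qquad N_*=N_{\ell_*},\qquad K=4\tau_{\ell_*}^{-d},$$
and let $\Theta=B+2^d$ and $\Psi=2B+2d+1$. We choose $C_0$ so that
$$5N_*^2K\Theta\Psi T^2\le2^{k/2}.\tag{1}$$
To see that this is possible, note that the logarithm of the left side is $O(\kappa+d\log k)$. Also $d\log k\le d\log d+d\log(2C_0)+\kappa=O(\kappa\log C_0)$, whereas $k\ge C_0\kappa$.

Since $|\hat y_t-m_t|\le1$, we have $|r_t|\le2$ and $\|\psi_t\|\le\Psi$. Each $\phi_{\ell,j}$ has $\|\phi_{\ell,j}\|_1=1$, so $\|\zeta_t^b(c)\|\le\sqrt{N_*}\Psi\le2^{k/2}$ for every candidate $c$. There are at most $2N_*$ bands, each of dimension at most $16dk^2(n+d+1)$. Sliding Fourier coefficients can be updated with a constant number of operations each. This gives the running time.

The first lemma says that no band can predict the residuals.

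**Lemma 16** *There is $E=O((n+d)dk^3)$ such that, for every band $b$ and every $\|\vartheta\|\le2^{k/2}$, the sequence $\xi_t=\vartheta^\top\zeta_t^b$ satisfies $2\langle r,\xi\rangle\le\|\xi\|^2+E$.*

**Proof** We first show that $r_t\alpha_t(\hat y_t)\le1/T$. In the two endpoint cases of step 4, the product is nonpositive.

In the remaining case, $\alpha_t$ changes sign on the interval. Before clipping,
$$\alpha_t^b(c)=\frac{\zeta^\top V^{-1}a}{1+\zeta^\top V^{-1}\zeta},\qquad \zeta=\zeta_t^b(c),\quad V=2^{-k}I+\sum_{s<t}\zeta^b_s\zeta_s^{b\top},\quad a=\sum_{s<t}r_s\zeta_s^b.$$
We have $\|V^{-1}\|\le2^k$, $\|a\|\le2T2^{k/2}\le2^k$ and $\|d\zeta/dc\|\le1$. So each $\alpha_t^b$, and hence $\alpha_t$, is $2^{4k+2}$-Lipschitz. After $6k$ bisection steps, $|\alpha_t(\hat y_t)|\le2^{3-2k}\le1/(2T)$, which proves the claim.

It follows that $\|r\|^2\le\sum_t(r_t-\alpha_t(\hat y_t))^2+2$. Clipping to $[-2,2]$ does not increase a leader's loss. Lemmas 13 and 12 hold for all sequences, including ones that depend on the player's predictions, and they give
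$$\|r\|^2\le\|r-\xi\|^2+3+32\log(2N_*)+64dk^2(n+d+1)\log(1+4^kT).$$
Expanding $\|r-\xi\|^2$ finishes the proof. ∎

The second lemma splits $1/Q$ into pieces that each nearly lie in one band. Every piece is at most a constant multiple of $1/Q$ at every frequency.

**Lemma 17** *Let $Q=\prod_{i=1}^d(1-\mu_iz)$ with $|\mu_i|\le1-\delta$. There are functions $h_{\ell,i}$, for $0\le\ell\le\ell_*$ and $1\le i\le d$, analytic on the closed unit disc, such that:*

1. *$\sum_{\ell,i}h_{\ell,i}=1$, and $|h_{\ell,i}|\le4$ on the disc.*
2. *For each $(\ell,i)$, there are a band $b$ of level $\ell$ and coefficients $|c_j|\le2K$ with*
$$\Big\|\,h_{\ell,i}/Q-\sum_{j\in b}c_j\phi_{\ell,j}\Big\|_1\le5N_*^2K2^{-k}.$$

**Proof** Let $\varrho=1-1/(2d)$, so that $\varrho^{-d}\le2$. For $0\le\ell\le\ell_*$, put $a=2^{-\ell}$ and
$$\chi_\ell(z)=\Big(\frac a{1-(1-a)z}\Big)^k,\qquad\nu_\ell=\frac{1-\chi_\ell}{1-\varrho^2\chi_\ell}.$$
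Then $\nu_0=0$. Set $\nu_{\ell_*+1}=1$. Fix $\ell\le\ell_*$, and let $\nu$ be either $\nu_\ell$ or $\nu_{\ell+1}$. We need three facts.

*(i) The function $\nu$ is analytic and bounded by $1/\varrho$ on $|z|\le1+\tau_\ell$.* For $|z|\le1+2\tau_\ell$,
$$|1-(1-a)z|\ge a-2\tau_\ell=a\Big(1-\frac1{2dk}\Big).$$
Bernoulli's inequality gives $|\varrho\chi_\ell|\le1$. The function $\varrho\nu_\ell$ is the disc automorphism $s\mapsto(\varrho-s)/(1-\varrho s)$ evaluated at $s=\varrho\chi_\ell$, so $|\nu_\ell|\le1/\varrho$. Since $2\tau_{\ell+1}=\tau_\ell$, the same argument covers $\nu_{\ell+1}$. The case $\nu=1$ is trivial.

*(ii) The function $\nu(\mu_iz)/(1-\mu_iz)$ is analytic and bounded by $1/(\varrho\tau_\ell)$ on $|z|\le1+\tau_\ell$.* If $\nu\neq\nu_{\ell_*+1}$, then $\nu(1)=0$, and the claim follows from the maximum principle for $\nu(z)/(1-z)$. Otherwise $\ell=\ell_*$, and $|1-\mu_iz|\ge\delta-\tau_\ell\ge\tau_\ell$.

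*(iii) If $z=s\exp(\mathrm i\theta)$ with $0\le s\le1$ and $2\pi2^{-\ell}\le|\theta|\le\pi$, then $|1-\nu(z)|\le2^{-k}$.* For every $s'\in[0,1]$, we have $|1-s'\exp(\mathrm i\theta)|\ge|\theta|/\pi$. So the corresponding $\chi$ has $|\chi(z)|\le2^{-k}$, and
$$|1-\nu|=\frac{(1-\varrho^2)|\chi|}{|1-\varrho^2\chi|}\le|\chi|.$$

Now define
$$h_{\ell,i}(z)=\big(\nu_{\ell+1}(\mu_iz)-\nu_\ell(\mu_iz)\big)\prod_{i'<i}\nu_{\ell+1}(\mu_{i'}z)\prod_{i'>i}\nu_\ell(\mu_{i'}z).$$
The sum over $i$ telescopes to $\prod_i\nu_{\ell+1}(\mu_iz)-\prod_i\nu_\ell(\mu_iz)$. The sum over $\ell$ then telescopes to $1$. By (i), $|h_{\ell,i}|\le2\varrho^{-d}\le4$. This proves the first statement.

For the second, write $g=h_{\ell,i}/Q$, $N=N_\ell$ and $\tau=\tau_\ell$. By (ii), $|g|\le K$ on $|z|\le1+\tau$, so Cauchy's estimate gives $|g_s|\le K(1+\tau)^{-s}$. Since $(1+\tau)^N\ge2^{\tau N}=2^k$,
$$\sum_{s\ge N}|g_s|\le K2^{-k}\,\frac{1+\tau}\tau\le2NK2^{-k}.\tag{2}$$

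Let $I$ be the set of points on the unit circle at angular distance less than $2\pi2^{-\ell}$ from $\exp(-\mathrm i\arg\mu_i)$, where $\arg0=0$. On the rest of the circle, (i) and (iii) give $|h_{\ell,i}|\le4\cdot2^{-k}$. As $|Q|\ge\delta^d$, we get $|g|\le K2^{-k}$ there. The set $I$ contains at most $2\cdot2^{-\ell}N=8dk^2$ of the $N$th roots of unity. Their indices are consecutive, so they lie in one band $b$.

Let $c_j=\sum_{s<N}g_s\exp(2\pi\mathrm i\,js/N)$. Fourier inversion gives
$$\sum_{s<N}g_sz^s=\sum_jc_j\phi_{\ell,j}(z).$$
By (2), $c_j$ is within $2NK2^{-k}$ of $g(\exp(2\pi\mathrm ij/N))$. Hence $|c_j|\le2K$ for all $j$, and $|c_j|\le3NK2^{-k}$ for $j\notin b$. Dropping the terms with $j\notin b$ costs at most $3N^2K2^{-k}$ in $\|\cdot\|_1$. Adding (2) completes the proof. ∎

**Proof of Theorem 2** Let $e$ be the error sequence of $(w,Q)$. Since $\hat L_T\le4T$, we may assume $M(Q)^2\|e\|^2\le4T$.

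The predictor $(w,Q^\delta)$ has errors $\tilde e=(Q/Q^\delta)e$. Since $\delta\le1/(dT)$, Lemma 15 gives
$$\|\tilde e\|^2\le(1+2/T)M(Q)^2\|e\|^2\le M(Q)^2\|e\|^2+8.\tag{3}$$

Put $\Delta=r-\tilde e$. Using $Q^\delta\tilde e=y-w^\top x$, we find
$$(Q^\delta\Delta)_t=w^\top x_t-\hat y_t+\sum_{i=1}^dQ^\delta_ir_{t-i}=\theta^\top\psi_t$$
for a fixed vector $\theta$ with $\|\theta\|\le\Theta$.

Apply Lemma 17 to $Q^\delta$. For each of its $J=d(\ell_*+1)$ functions $h$, define
$$\xi^h=\operatorname{Re}(h\Delta)=\operatorname{Re}\big((h/Q^\delta)(\theta^\top\psi)\big),\qquad\tilde\xi^h=\operatorname{Re}\sum_{j\in b}c_j\,\theta^\top(\phi_{\ell,j}\psi).$$
Then $\sum_h\xi^h=\Delta$. Lemma 14 and (1) give $\|\xi^h\|\le4\|\Delta\|$ and $\|\xi^h-\tilde\xi^h\|\le1/T$. Also, $\tilde\xi^h_t=\vartheta^\top\zeta_t^b$ for a vector with $\|\vartheta\|\le2K\Theta\sqrt{N_*}\le2^{k/2}$.

Let $\eta=1/(32J)$ and apply Lemma 16 to $\eta\vartheta$. We have $\|\tilde\xi^h\|^2\le32\|\Delta\|^2+2$ and $|\langle r,\xi^h-\tilde\xi^h\rangle|\le2$, so
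$$2\eta\langle r,\xi^h\rangle\le32\eta^2\|\Delta\|^2+E+6.$$
Summing over $h$ and dividing by $\eta$ gives
$$\|r\|^2-\|\tilde e\|^2=2\langle r,\Delta\rangle-\|\Delta\|^2\le32J^2(E+6).$$
Combine this with (3), and use $J=O(d\log(dT))$ and $k=O(\kappa)$. ∎

## Appendix D. Proof of Theorem 4

Let $e$ be the error sequence of $(w,Q)$, and put $v=y-w^\top x=Qe$ and $M=M(UQ)$. Algorithm 1 predicts within $1$ of its hint on every input, so $\hat L_T\le4T$. We may therefore assume $M^2\|e\|^2\le4T$. Then $\|v\|\le2\Lambda\sqrt T$.

**Step 1: a leader centered at $w$.** Let $X$ be the matrix with rows $x_s^\top$ for $s<t$. The singular values of $V_t^{-1}X^\top$ have the form $\sigma/(\Gamma+\sigma^2)$, so
$$\|V_t^{-1}X^\top\|\le\frac1{2\sqrt\Gamma}.\tag{4}$$
Define $\tilde w_t=w_t+\Gamma V_t^{-1}w$. Substituting $y_s=w^\top x_s+v_s$ into the formula for $w_t$ gives
$$\tilde w_t-w=V_t^{-1}\sum_{s<t}v_sx_s.$$
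By (4), $\|\tilde w_t-w\|\le\Lambda\sqrt{T/\Gamma}$. By Assumption 3, the sequence $\varepsilon_t=(\tilde w_t-w)^\top(Ux)_t$ satisfies
$$\|\varepsilon\|\le\Lambda^2T/\sqrt\Gamma=T^{-2d-1}.\tag{5}$$

**Step 2: a fixed linear model for the deflated data.** We evaluate $\sum_{i=0}^dU_i(y_{t-i}-\tilde w_t^\top x_{t-i})$ in two ways. Since $y=w^\top x+v$, it equals $(Uv)_t-\varepsilon_t$. By the definition of $\tilde w_t$, it also equals
$$y_t'+\sum_{i=1}^dU_i\,(y_{t-i}-w_t^\top x_{t-i})-\sum_{i=0}^dU_i\,w^\top\big(\Gamma V_t^{-1}x_{t-i}\big).$$
Let $w'=\big((-U_i)_{i=1}^d,(U_iw)_{i=0}^d\big)$. This vector does not depend on $t$, and $\|w'\|\le2\Lambda^2$. We have shown that
$$y'-w'^\top x'=UQe-\varepsilon.\tag{6}$$

**Step 3: the deflated data are bounded.** The leader $w_t$ minimizes $\Gamma\|a\|^2+\sum_{s<t}(y_s-a^\top x_s)^2$ over $a$. Comparing it with $w$ gives
$$\sum_{s<t}(y_s-w_t^\top x_s)^2\le\Gamma\Lambda^2+\|v\|^2\le4\Gamma\Lambda^2.$$
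By (4), $\|\Gamma V_t^{-1}x_{t-i}\|\le\sqrt\Gamma/2$ for $i\ge1$. Writing $x_t=(Ux)_t-\sum_{i\ge1}U_ix_{t-i}$ then gives $\|\Gamma V_t^{-1}x_t\|\le2\Lambda\sqrt\Gamma$.

Together these yield $\|x_t'\|\le5d\Lambda\sqrt\Gamma$. By (6) and $|y_t'-m_t'|\le1$, we get $|m_t'|\le14d\Lambda^3\sqrt\Gamma$. Both bounds, and the bound on $\|w'\|$, are at most $\Gamma^2$. So Theorem 2 applies to the deflated data.

**Step 4: reflection.** Let $\tilde Q=(UQ)^0$ be given by Lemma 15 with $\delta=0$. It has degree at most $2d$, and $M(\tilde Q)=1$. On sequences of length $T$, each factor $1/(1-\mu z)$ with $|\mu|\le1$ has operator norm at most $T$. By (5), (6) and Lemma 15, the errors of $(w',\tilde Q)$ on the deflated data have norm at most
$$\|(UQ/\tilde Q)e\|+T^{2d}\|\varepsilon\|\le M\|e\|+1/T.$$
Its loss is thus at most $M^2\|e\|^2+5$.

Finally, $y_t-\hat y_t=y_t'-\hat y_t'$. Apply Theorem 2 with dimension $O(nd)$, order $2d$ and $\kappa=O(d\log(nd\Lambda T))$. This gives both the loss bound and the running time. ∎

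## Appendix E. Proofs in Section 4

**Proof of Lemma 6** Fix $t$ and the polynomial $\hat P$ chosen in that round. Let $a=\hat Py$ and $b=Py$. Then $a_t=y_t-m_t$. Since filters commute, $Pa=\hat Pb$, and so
$$a_t=\sum_{i=0}^d(\sigma\hat P_i)\frac{b_{t-i}}\sigma-\sum_{i=1}^da_{t-i}P_i.$$
By the Cauchy–Schwarz inequality,
$$a_t^2\le\Big(\sigma^2\sum_{i=0}^d\hat P_i^2+\sum_{i=1}^da_{t-i}^2\Big)\big((d+1)\beta^2+\Lambda^2-1\big).$$
The first factor is the objective minimized by $\hat P$. It is at most its value at $P$, which is at most $\beta^2\sigma^2(\Lambda^2+d)$. The second factor is at most $\beta^2(\Lambda^2+d)$. ∎

**Proof of Theorem 7** Assumption 5 gives $|(Py)_t|\le2\Lambda$. By Lemma 6, $|y_t-m_t|\le H$, so the rescaled data satisfy Assumption 1.

The blocks of $(Px)_t$ are delayed values of $Py$ and $Pu$. Hence $\|(Px)_t\|/H\le(3d+1)\Lambda/H\le2$, and Assumption 3 holds with $U=P$ and parameter $2\Lambda$.

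Take $w=(-P_1,\dots,-P_d,R_0,\dots,R_d)$. Then $\|w\|\le2\Lambda$ and $y-w^\top x=Qe$. So $(w,Q)$ has errors $e/H$ on the rescaled data. Apply Theorem 4 with $n=d+p(d+1)$ and multiply by $H^2$. ∎

**Proof of Theorem 8** Let $d$ bound the degrees, and put $M=M(PQ)$. Let $a_1,\dots,a_m$ be the zeros of $PQ$ in the open unit disc. They are simple and nonzero, and $\prod_i|a_i|^{-1}=M$. All constants below depend only on $(P,Q)$, and $T$ is large.

*The family.* Let each $a_i$ range over a grid of spacing $T^4|a_i|^T$ within distance $T^{-4}$ of $a_i$. Use a real grid for a real zero. For a conjugate pair, use a planar grid for one zero and move the other by conjugation. Keep the remaining zeros and the constant terms fixed. This defines $\mathcal S_T$, and
$$|\mathcal S_T|\ge\prod_{i=1}^mT^{-8}|a_i|^{-T}=M^TT^{-8m}.$$

*Good noise.* Identify a sequence $e$ with the polynomial $e(z)=\sum_{t=1}^Te_tz^{t-1}$. Call it *good* if $\max_t|e_t|\le T^2$ and $|e(a_i)|\ge1/T$ for all $i$. By Markov's inequality, the first condition fails with probability at most $T^{-3}$. Conditioning on $e_2,\dots,e_T$ and using the density bound gives $\Pr(|e(a_i)|<1/T)\le2/T$. So $e$ is good with probability at least $1-(2m+1)/T$.

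The derivative of a good $e$ is $O(T^2)$ near each $a_i$. Hence $|e(z)|\ge1/(2T)$ whenever $|z-a_i|\le T^{-4}$.

*The data identify the system.* Suppose distinct pairs $(P',Q')$ and $(P'',Q'')$ in $\mathcal S_T$ produce the same $y_1,\dots,y_T$ from good noises $e'$ and $e''$. Let
$$F=P''Q'e'-P'Q''e''.$$
Both terms agree with $P'P''y$ modulo $z^T$, so $F$ is divisible by $z^T$. Its degree is less than $T+2d$, and its coefficients are $O(T^2)$. Therefore
$$|F(z)|=O(T^2|a_i|^T)\qquad\text{whenever }|z-a_i|\le T^{-4}.\tag{7}$$

The two pairs place some $a_i$ at different grid points $a_i'\neq a_i''$. Take $z=a_i'$ if $a_i$ is a zero of $P$, and $z=a_i''$ if it is a zero of $Q$. In both cases $P'Q''$ vanishes at $z$, while $P''Q'$ has its zero at the other grid point. Because $a_i$ is a simple zero of $PQ$, the other factors of $P''Q'$ are bounded away from zero at $z$. Thus
$$|F(z)|=\Omega\big(|a_i'-a_i''|/T\big)=\Omega(T^3|a_i|^T).$$
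This contradicts (7).

*Entropy.* Draw a pair $S$ uniformly from $\mathcal S_T$, independently of $e$. Given $y$, each pair determines a noise sequence, and at most one of these sequences is good. So $S$ can be decoded from $y$ with error probability $O(1/T)$. Fano's inequality gives
$$I(S;y)\ge\big(1-O(1/T)\big)\log|\mathcal S_T|-\log2\ge T\log M-O(\log T).$$

Given $S$, the map $e\mapsto y$ is linear and triangular with unit diagonal. The differential entropy of $y$ is therefore $\mathsf h(y)=T\mathsf h(e_1)+I(S;y)$.

Fix the player's random seed. Each $\hat y_t$ is then a function of earlier labels, so $y\mapsto r=y-\hat y$ is a bijection that preserves Lebesgue measure. Hence $\mathsf h(r)=\mathsf h(y)$. A Gaussian has the largest entropy for a given second moment, so
$$\mathbb E\|r\|^2\ge\frac T{2\pi}\exp\Big(\frac{2\mathsf h(r)}T-1\Big)=\mathcal NT\exp\Big(\frac{2I(S;y)}T\Big)\ge\mathcal NM^2\big(T-O(\log T)\big).$$
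Average over the seed, and choose a pair whose expected loss is at least the mean. ∎

**Proof of Corollary 9**

(a) We may assume $c\ge0$. The Mahler measure is continuous in the modes. So we can move $(P,Q)$ inside the neighborhood until Theorem 8 applies, while keeping $c<M(PQ)^2$.

Let the noise be standard Gaussian conditioned on $[-s,s]$. For $s\ge1$, its density and second moment are at most $1$, and its entropy power tends to $1$ as $s\to\infty$. Fix $s$ with $\mathcal NM(PQ)^2>c$. Theorem 8 gives
$$\mathbb E\Big[\hat L_T-c\sum_te_t^2\Big]=\Omega(T).$$
Rescale the game by $1/s$, and choose a noise sequence that attains at least the mean.

(b) The lower bound is Theorem 8. For the upper bound, take $\Lambda$ large enough to cover $\mathcal S_T$. Let $s=4\sqrt{\log T}$, and run the algorithm of Theorem 7 on $y/s$. Put $\beta=\max(1,\max_t|e_t|/s)$.

If $\beta=1$, Theorem 7 gives $\hat L_T\le M(P'Q')^2\sum_te_t^2+O(\log^6T)$. On $\mathcal S_T$ we have $M(P'Q')=M(PQ)+O(T^{-4})$.

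The event $\beta>1$ has probability at most $2T^{-7}$. The rescaled predictions are always within $H$ of the hints, so Lemma 6 gives $\hat L_T\le4s^2H^2\beta^4T$. Since $\mathbb E\beta^8=O(T)$, the Cauchy–Schwarz inequality shows that this event contributes $O(1)$ to the expectation. ∎

**Proof of Corollary 10** All constants here depend only on $d,p,q,\Lambda$. Let $U=\det(I-zA)$ and $Q=\det(I-zA')$. Then $M(U)=M(A)$ and $M(Q)=M(A')$, and both polynomials have bounded coefficients.

The sequence $(I-zA)s$ is bounded. The matrix $U\cdot(I-zA)^{-1}$ is the adjugate of $I-zA$, which is a polynomial of degree less than $d$ with bounded coefficients. So $Us$ is bounded, and hence so is $Uy$.

Lemma 6 now gives hints with bounded error for each coordinate of $y$. Let $x_t$ list the previous $d$ outputs and inputs. Then $Ux$ is bounded, so Assumptions 1 and 3 hold after a constant rescaling.

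Let $e=y-C's'$. The adjugate formula for $A'$ gives
$$Qe=Qy-zC'\operatorname{adj}(I-zA')(G'u+K'y).$$
Each coordinate of the right side is the corresponding coordinate of $y_t$ minus a fixed linear function of $x_t$ with bounded coefficients. Apply Theorem 4 to each coordinate and add the bounds. ∎

## Appendix F. Proof of Theorem 11

**Upper bound.** Let $E'=O(d^7\log^5(dBT))$ be the additive term of Theorem 2 for $n=2d+1$. Comparing with the predictor $(0,1)$ gives $\hat L_T\le T+E'$. Comparing with $(w,Q)\in\mathcal F_\mu$ gives $\hat L_T\le\mu^2L_T(w,Q)+E'$. Averaging these with weights $1-\mu^{-2}$ and $\mu^{-2}$ yields
$$\hat L_T\le L_T(w,Q)+(1-\mu^{-2})T+E'.$$

**Lower bound.** Let $y_1,\dots,y_T$ be independent uniform signs, and set $y_t=0$ for $t>T$. Let $u_1=1$ and $u_t=0$ for $t>1$. Every player has $\mathbb E\hat L_T\ge T$. For $\mu=1$, compare with the zero predictor. For $\mu>1$, define
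$$f_t=(1-\mu^{-2})\sum_{j\ge0}\mu^{-j}y_{t+jd},\qquad e_t=y_t-f_t\qquad(1\le t\le T).$$
Then $|f_t|\le1+1/\mu\le2$. By independence,
$$\mathbb Ee_t^2\le\mu^{-4}+(1-\mu^{-2})^2\sum_{j\ge1}\mu^{-2j}=\mu^{-2}.$$

It remains to show that $e$ is the error sequence of a predictor in $\mathcal F_\mu$, chosen in hindsight. Take $Q=1-\mu z^d$, so that $M(Q)=\mu$. Direct substitution gives
$$(Qe)_t=\begin{cases}y_t-f_t,&t\le d,\\ y_t-\mu^{-1}y_{t-d},&t>d.\end{cases}$$
Let $w$ put weight $\mu^{-1}$ on $y_{t-d}$, weight $f_{i+1}$ on $u_{t-i}$ for $0\le i<\min(d,T)$, and zero elsewhere. Then $Qe=y-w^\top x$ and $\|w\|\le2d+1\le B$. The expected regret is therefore at least $(1-\mu^{-2})T$.

Finally, modes of modulus at most $\rho$ imply $M(Q)\le\rho^d$, and all modes of $1-\rho^dz^d$ have modulus $\rho$. So both bounds carry over to that class with $\mu=\rho^d$. ∎
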